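# An Elementary Proof of the Efficiency Limits in Fair Battery Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several users share a battery, it is natural to require that none of them withdraws more than she deposits in the long run. Chadha, Kulkarni and Nair showed that, under this requirement, unmet demand stays bounded away from zero if some user has a net deficit, and decays exponentially with the battery size if every user has a net surplus. Their proof of the decay relies on large deviations theory for finite buffer queues. We give a short, self-contained proof that uses one linear system, the inequality $e^u\ge 1+u$ and a telescoping sum. We also recover their results on the price of fairness and determine the decay rate, which is infinite in a degenerate case that we identify.

**Index Terms**—Battery sharing, Fairness, Loss of load, Drift method

## I. Introduction

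A shared battery lets renewable generators divide the cost of storage. It also lets one user live off the deposits of the others, unless the operator prevents this. One would like to know how much demand must go unserved because of such policing, and whether a larger battery removes the loss.

Chadha, Kulkarni and Nair [1] answered this question for users with Markovian net generation. They call a policy *fair* if every user's long-run net contribution to the battery is nonnegative, and they measure efficiency by the *loss of load rate* (LLR). Their main result is a dichotomy [1, Theorems 3.1 and 3.2]. If some user demands more than she generates on average, no battery size brings the LLR of a fair policy close to zero. If all users generate more than they demand, the optimal fair LLR decays exponentially with the battery size.

The first half is a conservation argument, and the difficulty lies in the second. There, [1] gives each user a private part of the battery and analyses that part in three steps. A renewal reward argument relates the LLR to the steady state probability of an empty battery. A reversal turns this into the overflow probability of a queue. Finally, large deviations asymptotics for finite buffer Markov modulated queues are quoted.

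We keep the private parts and replace all three steps by one inequality, summed over time. It bounds the lost load directly, from any initial state and with explicit constants. The complete proof is in Section III and quotes nothing beyond basic facts on finite Markov chains.

The remaining sections are not needed for that proof. We derive the results of [1] on the *price of fairness*, replacing a sketched construction by an explicit example. In the appendices we recover the single user asymptotics of [1], and show that fairness does not change the decay rate when all users have a net surplus.

### Literature Survey

The queueing results used in [1] come from [2]–[4]. Later work on battery sizing [5], [6] follows the same route through reversal and large deviations. Another classical route is Kingman's exponential martingale [7], extended to Markovian input by Duffield [8]. In the Markovian case it uses a Perron eigenvector, a maximal inequality and a time-reversed representation of an infinite buffer queue. Closest to our single user estimate is the work of Asmussen and Pihlsgård [9], who use martingales to obtain loss rate asymptotics for Lévy and Markov modulated processes with two reflecting barriers.

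Our tools are also known. Bounding a long-run average by the drift of a test function is standard [10]. Correcting the test function by a solution of the Poisson equation is the perturbed Lyapunov function method [11], recently applied to Markov modulated queues in [12]–[14]. Our contribution is to choose a test function that handles both ends of the battery in one pointwise inequality. The main theorem then needs no eigenvalue problem, stopping time, auxiliary queue or steady state of the battery.

## II. Model and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $z^+=\max(z,0)$, $z^-=\max(-z,0)$ and $[z]_{[u,v]}=\min(\max(z,u),v)$. The long-run average of a process $Y$ is
$$\langle Y\rangle=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[Y(t)].$$

### B. Model

We use the model of [1]. The net generation $X(t)=(X_1(t),\dots,X_n(t))$ of the $n$ users is an irreducible Markov chain on a finite set $S\subset\mathbb Z^n$, with transition matrix $P$ and stationary distribution $\pi$. The users need not be independent. Each coordinate takes both signs on $S$, and $P(s,s)>0$ for all $s$. For a function $f$ on $S$, let $Pf(s)=\sum_{s'}P(s,s')f(s')$ and $\pi f=\sum_s\pi(s)f(s)$.

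The *drift* of user $i$ is $\Delta_i=\sum_s\pi(s)s_i=\langle X_i\rangle$. She is *net generative* if $\Delta_i>0$ and *net demanding* if $\Delta_i<0$. The total net generation in state $s$ is $w(s)=\sum_i s_i$.

The battery has integer capacity $b$ and occupancy $B(t)$. At time $t$ a policy chooses, for each user, an integer $A_i(t)$ between $0$ and $X_i(t)$. Positive values are deposits and negative values are withdrawals. The choices must satisfy
$$B(t+1)=B(t)+\sum_i A_i(t)\in\{0,\dots,b\}.$$
A policy may randomize and may use the past, but not the future. The initial distribution is arbitrary.

### C. Loss of Load Rate

The unmet demand of user $i$ is $L_i(t)=(A_i(t)-X_i(t))^+$, and
$$\mathrm{LLR}_{\rm sys}=\sum_i\langle L_i\rangle .$$
Her *net contribution* is $C_i=\langle A_i\rangle$. Since $B$ is bounded, $\sum_iC_i=0$. As in [1], we consider policies for which these averages exist. They exist for the policies constructed below, each of which is described by a finite Markov chain.

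## III. Efficiency under a Hard Fairness Constraint

In this section, we prove both halves of the dichotomy. Each follows by averaging a one-step inequality.

### A. Formulation

A policy is *fair* if $C_i\ge0$ for all $i$. Let $\mathrm{LLR}_o$ be the infimum of $\mathrm{LLR}_{\rm sys}$ over fair policies.

Our policies are built from the following object. The *greedy store* of capacity $m\ge 0$ fed by $f:S\to\mathbb Z$ evolves as
$$Z(t+1)=[Z(t)+f(X(t))]_{[0,m]} .$$
Its *loss* is $L(t)=(Z(t)+f(X(t)))^-$ and its *overflow* is $U(t)=(Z(t)+f(X(t))-m)^+$.

### B. Fundamental limits

**Theorem 3.1.** *Every fair policy satisfies*
$$\mathrm{LLR}_{\rm sys}\ \ge \sum_{i:\,\Delta_i<0}(-\Delta_i).$$

*Proof.* Averaging $L_i\ge A_i-X_i$ gives $\langle L_i\rangle\ge C_i-\Delta_i\ge-\Delta_i$. Sum over the net demanding users. ∎

For the other half we need one estimate, which holds for any finite irreducible chain.

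**Lemma 3.1.** *If $\pi f>0$, there is a $\theta>0$, depending only on $P$ and $f$, such that every greedy store fed by $f$ satisfies*
$$\langle L\rangle\le \frac2\theta\, e^{-\theta m},$$
*where $m$ is its capacity.*

*Proof.* Let $\mu=\pi f$. By irreducibility, the kernel of $P-I$ consists of the constants, so its range is the hyperplane $\{u:\pi u=0\}$. We can therefore solve $Ph-h=f-\mu$, and by adding a constant we can take $h>0$. Put
$$\theta=\frac{\mu}{\max|f|\cdot\max h},\qquad g=1+\theta h .$$
Then $1\le g\le2$ and $\theta fh\ge-\mu$, so
$$Pg=g+\theta f-\theta\mu\ \le\ g+\theta f+\theta^2fh=(1+\theta f)\,g\ \le\ e^{\theta f}g. \tag{1}$$

Next, for every real $z$,
$$e^{-\theta[z]_{[0,m]}}+\theta z^-\ \le\ e^{-\theta z}+e^{-\theta m}. \tag{2}$$
For $z<0$ this follows from $1+u\le e^u$. For $z\ge0$ the left side equals one of the two terms on the right.

Let $V(t)=g(X(t))\,e^{-\theta Z(t)}$. Take $z=Z(t)+f(X(t))$ in (2) and multiply by $g(X(t+1))\in[1,2]$ to get
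$$V(t+1)+\theta L(t)\ \le\ g(X(t+1))\,e^{-\theta f(X(t))}e^{-\theta Z(t)}+2e^{-\theta m}.$$
By (1), the first term on the right has conditional expectation at most $V(t)$, given the history up to time $t$. Hence
$$\mathbb E V(t+1)+\theta\,\mathbb E L(t)\ \le\ \mathbb E V(t)+2e^{-\theta m}.$$
Sum over $t<T$, divide by $T$ and let $T\to\infty$. The terms in $V$ telescope, and $0\le V\le2$. ∎

**Theorem 3.2.** *If all users are net generative, there are constants $\theta_i>0$ such that, for every $b$,*
$$\mathrm{LLR}_o\le\sum_{i=1}^n\frac{2}{\theta_i}\,e^{-\theta_i\lfloor b/n\rfloor}. \tag{3}$$
*In particular,*
$$\limsup_{b\to\infty}\frac{\log \mathrm{LLR}_o}{b}=-c\quad\text{with } c>0 .$$
*The constant $c$ is finite if $w(s)<0$ for some $s\in S$.*

*Proof.* As in [1], split the battery into $n$ parts, each of integer size at least $\lfloor b/n\rfloor$, and distribute the initial charge among them. Run part $i$ as a greedy store $Z_i$ fed by $X_i$, taking $A_i(t)=Z_i(t+1)-Z_i(t)$. This action is feasible, and $L_i$ is the loss of the store. The policy is fair because $\sum_{t<T}A_i(t)=Z_i(T)-Z_i(0)$ is bounded. Lemma 3.1 with $f(s)=s_i$ gives (3), so $c\ge\min_i\theta_i/n$.

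Now suppose $w(s)<0$, and let $p=P(s,s)>0$. If the chain stays at $s$ for $b+1$ consecutive slots, demand exceeds generation by at least $b+1$ over those slots. The battery covers at most $b$, so at least one unit is lost. Averaging over the starting slot, every policy satisfies
$$(b+1)\,\mathrm{LLR}_{\rm sys}\ge\pi(s)\,p^{\,b}. \tag{4}$$
Thus $c\le\log(1/p)$. ∎

The statement in [1] calls $c$ a positive constant without further conditions, and its proof bounds $\mathrm{LLR}_o$ only from above. The value $c=\infty$ has to be allowed. For example, let $X(t)$ be i.i.d. and uniform on $\{(2,-1),(-1,2)\}$. The actions $(1,-1)$ and $(-1,1)$ are fair and lose no load. Appendix B shows that $c=\infty$ whenever $w\ge0$ on $S$, so the condition for finiteness in Theorem 3.2 is exact.

## IV. Price of Fairness

In this section, we recover Lemmas 4.1 and 4.2 of [1]. Let $\mathrm{LLR}_e$ be the infimum of $\mathrm{LLR}_{\rm sys}$ over all policies, fair or not. The price of fairness is $\mathrm{PoF}=\mathrm{LLR}_o/\mathrm{LLR}_e$, read as $\infty$ when only the denominator vanishes.

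We bound $\mathrm{LLR}_e$ using the *pooled* policy. It starts from $A=X$, and trims deposits or withdrawals just enough to keep $B$ in $\{0,\dots,b\}$. Under this policy $B$ is a greedy store fed by $w$, and $\sum_iL_i$ is its loss.

**Lemma 4.1.** *If some user is net demanding and $\sum_i\Delta_i>0$, then $\mathrm{PoF}\to\infty$ as $b\to\infty$.*

*Proof.* Theorem 3.1 keeps $\mathrm{LLR}_o$ away from zero. Lemma 3.1 with $f=w$ gives $\mathrm{LLR}_e\to0$. ∎

**Lemma 4.2.** *For every $b\ge1$ and $M>0$, there is an instance with two net generative users for which $M\le\mathrm{PoF}<\infty$.*

*Proof.* Let the users be independent and i.i.d. over time. Let $X_1$ equal $b+2$ or $-(b+1)$, each with probability $1/2$. Let $X_2$ equal $-1$ with probability $\varepsilon\in(0,1/2)$, and $b+1$ otherwise. Both drifts are positive. The total is negative only when both users demand, so the pooled policy gives $\mathrm{LLR}_e\le(b+2)\varepsilon/2$. Also $\mathrm{LLR}_e>0$ by (4).

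When $X_1<0$, feasibility forces $A_1\ge-b-A_2$, and so $L_1\ge1-A_2$. Hence, in every slot,
$$L_1\ \ge\ \mathbb I\{X_1<0\}-A_2^+\ \ge\ \mathbb I\{X_1<0\}-A_2-X_2^- .$$
A fair policy has $C_2=-C_1\le0$, so averaging gives $\mathrm{LLR}_o\ge\frac12-\varepsilon$. Therefore
$$\mathrm{PoF}\ge\frac{1-2\varepsilon}{(b+2)\,\varepsilon},$$
which exceeds $M$ for small $\varepsilon$. ∎

## V. Concluding Remarks and Future Work

We showed that the limits on the efficiency of fair battery sharing follow from one-step inequalities. The exponential decay needs only a positive function satisfying (1), and a linear system supplies one. It would be interesting to treat users with zero drift, for whom $\theta$ degenerates, and batteries with charging losses.

## Appendix A: Sharp asymptotics for a single store

The argument of Lemma 3.1 gives the exact order of the loss when (1) is an equality. Here we use the Perron–Frobenius theorem: the spectral radius of an irreducible nonnegative matrix is an eigenvalue with a positive eigenvector [15, Ch. 8].

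Call $Z$ a *controlled store* of capacity $m$ fed by $f$ if $0\le Z(t)\le m$ and
$$Z(t+1)=Z(t)+f(X(t))+L(t)-U(t),$$
where $L(t),U(t)\ge0$ are chosen without using the future and $\langle L\rangle$ exists.

**Theorem A.1.** *Suppose $\pi f>0$ and $f$ takes a negative value. There are $\lambda,k_1,k_2\in(0,\infty)$ such that, for all $m$, every controlled store has $\langle L\rangle\ge k_1e^{-\lambda m}$ and the greedy store has $\langle L\rangle\le k_2e^{-\lambda m}$.*

*Proof.* Let $r(u)$ be the spectral radius of the matrix with entries $e^{-uf(s)}P(s,s')$. By (1), $r(\theta)\le1$. If $f(s)<0$, then $r(u)\ge e^{-uf(s)}P(s,s)\to\infty$ as $u\to\infty$. By continuity, $r(\lambda)=1$ for some $\lambda\ge\theta$. So there is a positive $g$ with $Pg=e^{\lambda f}g$, which we scale so that $1\le g\le\bar g$. The proof of Lemma 3.1, with this $g$ and with $\lambda$ in place of $\theta$, gives the upper bound with $k_2=\bar g/\lambda$.

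For the lower bound, let $R=\max|f|$ and $z=Z(t)+f(X(t))\in[-R,m+R]$. Since $e^u\ge1+u$,
$$e^{-\lambda Z(t+1)}\ge e^{-\lambda z}\bigl(1+\lambda U(t)-\lambda L(t)\bigr).$$
Multiply by $g(X(t+1))$ and take expectations. With $V(t)=g(X(t))e^{-\lambda Z(t)}$, we get
$$\mathbb EV(t+1)\ge\mathbb EV(t)+\lambda e^{-\lambda(m+R)}\,\mathbb EU(t)-\lambda\bar g\,e^{\lambda R}\,\mathbb EL(t).$$
Since $Z$ is bounded, $\langle U\rangle=\pi f+\langle L\rangle\ge\pi f$. Averaging over $t$ gives $\langle L\rangle\ge(\pi f/\bar g)\,e^{-\lambda(m+2R)}$. ∎

With $f(s)=s_i$, the optimal LLR of a net generative user operating alone is within constant factors of $e^{-\lambda b}$. This contains [1, Theorem A.1].

Under any policy, the shared battery is a controlled store fed by $w$, with $L=\sum_iL_i$ and $U=\sum_i(X_i-A_i)^+$. So if $\pi w>0$ and $w$ takes a negative value, $\mathrm{LLR}_e$ is within constant factors of $e^{-\lambda_eb}$, where $\lambda_e$ is the exponent for $f=w$.

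## Appendix B: The value of the decay rate

We now show that, for net generative users, fairness costs only a bounded amount of capacity.

**Theorem B.1.** *Suppose all users are net generative. There is a $K$ such that, for all $b\ge K$, $\mathrm{LLR}_o$ is at most the average loss of the greedy store of capacity $b-K$ fed by $w$ and started empty.*

*Proof.* We construct $n$ policies with small enough loss and then mix them to obtain fairness.

Obtain $Y_i(t)$ from $X_i(t)$ by replacing a positive value with $0$, independently with probability $q_i$. As $q_i$ goes from $0$ to $1$, $\langle Y_i\rangle$ moves linearly from $\Delta_i>0$ to a negative number. So there is a $\gamma>0$ such that every vector $\delta$ with $\max_i|\delta_i|\le2\gamma$ equals $\langle Y\rangle$ for some $q\in(0,1)^n$. The pair $(X,Y)$ is a finite irreducible chain on its set of possible values. Fix such a $\delta$ with $\sum_i\delta_i=-\eta<0$.

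At time $t$, start from $A=Y(t)$, which would lead to the level $y=B(t)+\sum_iY_i(t)$, and correct it as follows.

- If $y>b$, reduce deposits until the level is $b$.
- If $y<b-K$, increase deposits until the level is $b-K$ or all surplus is accepted. If the level is still negative, reduce withdrawals until it is $0$.

The total unmet demand is then $(B(t)+w(X(t)))^-$, and
$$[B(t)+w(X(t))]_{[0,b-K]}\ \le\ B(t+1)\ \le\ [y]_{[b-K,b]} .$$
By induction, $Z^0(t)\le B(t)\le b-K+Z^1(t)$. Here $Z^0$ is the store in the statement, and $Z^1$ is the greedy store of capacity $K$ fed by $\sum_iY_i$ and started full. The left inequality shows that the policy loses no more than $Z^0$ does.

The right inequality bounds the total downward correction $(y-b)^+$ by the overflow of $Z^1$. That overflow is the loss of $K-Z^1$, a greedy store fed by $-\sum_iY_i$, which has mean $\eta>0$. By Lemma 3.1, the downward correction averages at most $\eta$ once $K$ is large, uniformly in $b\ge K$. Since $\sum_i(C_i-\delta_i)=\eta$, the upward correction averages at most $2\eta$. Hence $\|C-\delta\|_1\le3\eta$.

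Let $e_j$ be the $j$th unit vector and $\mathbf 1$ the all-ones vector. The points $v_j=\gamma(e_j-\mathbf 1/n)$, $j\in[n]$, are the vertices of a simplex in the hyperplane $\{x:\sum_ix_i=0\}$, with $0$ in its relative interior. For $0<\eta\le\gamma$, apply the construction to each $\delta=v_j-\eta\mathbf 1/n$, using a common $K$. The resulting contribution vectors lie in the same hyperplane, within distance $4\eta$ of the respective $v_j$.

If $\eta$ is small enough, independently of $b$, some convex combination of these vectors is $0$. Choose one of the $n$ policies at time $0$ with the corresponding probabilities. The mixture has $C=0$, so it is fair, and it satisfies the loss bound. ∎

If $w\ge0$ on $S$, the store $Z^0$ never loses load, so $\mathrm{LLR}_o=0$ for $b\ge K$. Otherwise, Theorems A.1 and B.1 give
$$k_1e^{-\lambda_eb}\le\mathrm{LLR}_e\le\mathrm{LLR}_o\le k_2e^{-\lambda_e(b-K)}\qquad(b\ge K).$$
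In this case the limit superior in Theorem 3.2 is a limit, $c=\lambda_e$, and the PoF of a fixed instance is bounded in $b$. This confirms the saturation observed in [1, Fig. 1b]. It is consistent with Lemma 4.2, where the instance varies.
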